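# Worst-case persistence of normal cycles in delay embeddings: a linear law and a nearly sharp cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly detector of Bois, Tervil and Oudre looks for persistent loops in the delay embedding of a signal made of atoms separated by rests. Its guarantee bounds the error on the persistence diagram, and is informative only if the normal bars are longer than this error. We determine how short they can be. Consider continuous periodic signals of unit root mean square that rest during a small fraction $\gamma$ of each period, embedded with the normalized Euclidean norm. If the window must fit in the rest, as in their analysis, the longest Rips bar obtainable by tuning the embedding has worst-case length $\Theta(\gamma)$. If only the delay must fit in the rest, the worst case lies between $c\gamma^{1/3}/(\log\log(1/\gamma))^{4/3}$ and $9\gamma^{1/3}$. The lower bounds need no smoothness. They hold with rational coefficients, and lose at most a logarithmic factor over other fields.

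## 1 Introduction

Many time series, such as electrocardiograms, alternate between a recurring pattern and a baseline. Bois et al. (2024) model them as successions of *atoms*, the frequent ones being normal and the rare ones abnormal. Their algorithm computes a delay embedding and its distance to measure (DTM) filtration (Anai et al., 2020), and takes persistent, early-born 1-cycles as the normal behavior. Their Theorem 1 bounds the distance between the observed filtration and an ideal one, free of sampling, noise and anomalies.

Such a theorem, however much it is sharpened, certifies a cycle only if the ideal diagram has a bar longer than the error. Bois et al. obtain loops from their Assumption 4, which requires the window to fit in the rest between two atoms, so that each atom traces a closed curve. But a closed curve can be thin, and one part of it can fill the holes made by another.

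Existing lower bounds do not settle this point. For periodic signals, Perea & Harer (2015, Theorem 6.8) bound the longest bar from below in terms of the largest nonconstant Fourier coefficient, and Gakhar & Perea (2024) treat quasiperiodic signals; see Perea (2019) for a survey. For a given amplitude and rest, this coefficient can be arbitrarily small. Park et al. (2025) and Barrios et al. (2026) use the reach of the embedded curve, which can vanish in the atom model. The former also exclude times where $f'=f''=0$, hence every signal with a rest. We know of no earlier positive bound that depends only on the amplitude and the rest.

**Contributions.** For periodic signals of unit root mean square and rest fraction $\gamma$, and with rational coefficients, we prove the following.

- Under Assumption 4, the worst-case length of the longest bar, at the best embedding parameters, is between $\gamma/11$ and $8\gamma$. For fixed parameters the lower bound has an aliasing term, which cannot be removed.
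- Dropping Assumption 4 helps only up to a point. We construct a smooth atom whose bars are at most $9\gamma^{1/3}$ for every dimension and every delay not exceeding the rest.
- The exponent $1/3$ is optimal. Every signal reaches it, up to a power of $\log\log(1/\gamma)$, at one of two window lengths: about one rest, or one period.

Section 2 formulates the problem. Section 3 describes the examples and the topological tools. Section 4 states and proves the theorems, and Section 5 relates them to the algorithm. Sections 2.2 and 4.1 recall known results, and Section 3.3 adapts standard arguments.

## 2 Background and problem formulation

### 2.1 Model

Let $\mathbb T=\mathbb R/\mathbb Z$. We denote by $\mathcal F_\gamma$ the set of continuous functions $f:\mathbb T\to\mathbb R$ with $\int_0^1f^2=1$ that vanish on some interval of length $\gamma$. These represent the ideal signals of Bois et al. in which the normal atoms repeat regularly. Irregular repetitions are covered in Section 5. We write $\omega_f(s)=\max_{|t-t'|\le s}|f(t)-f(t')|$.

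### 2.2 Topological data analysis background

For a pseudo-metric space $Z$, let $\mathsf{Rips}(Z)_\alpha$ be the complex of finite subsets of diameter at most $2\alpha$.

**Definition 1.** The *maximal persistence* $\mathsf{mp}(Z)$ is the supremum of $\alpha'-\alpha$ over all $0<\alpha\le\alpha'$ such that $H_1(\mathsf{Rips}(Z)_\alpha)\to H_1(\mathsf{Rips}(Z)_{\alpha'})$ is nonzero. It is $0$ if there is no such pair. Coefficients are rational unless stated otherwise.

By *stability* (Chazal et al., 2014), a correspondence that changes distances by at most $\eta$ changes $\mathsf{mp}$ by at most $\eta$. In particular, two sets at Hausdorff distance $\eta$ have maximal persistences within $2\eta$. We may also regard a closed curve either as its image or as $\mathbb T$ with the induced pseudo-metric.

### 2.3 Delay embeddings and problem

For $d\ge2$ and $\tau>0$, the delay embedding is
$$X_{d,\tau}f[t]=(f(t),f(t+\tau),\dots,f(t+(d-1)\tau)).$$
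Its *window* is $w=(d-1)\tau$. We use the norm $\|x\|^2=\frac1d\sum_jx_j^2$, which removes the factor $\sqrt d$ common to all terms of the bound of Bois et al.

The continuous version is the curve $W_wf[t]=(s\mapsto f(t+ws))$ in $L^2[0,1]$. Seen as a step function, $X_{d,\tau}f[t]$ is within $\omega_f(\tau)$ of $W_wf[t]$, so
$$|\mathsf{mp}(X_{d,\tau}f)-\mathsf{mp}(W_wf)|\le2\omega_f(\tau).\tag{1}$$

**Definition 2.** The worst-case persistences with short and with long windows are
$$\mathsf S(\gamma)=\inf_{f\in\mathcal F_\gamma}\ \sup_{d\ge2,\ (d-1)\tau\le\gamma}\mathsf{mp}(X_{d,\tau}f),\qquad \mathsf L(\gamma)=\inf_{f\in\mathcal F_\gamma}\ \sup_{d\ge2,\ \tau\le\gamma}\mathsf{mp}(X_{d,\tau}f).$$

The constraint in $\mathsf S$ corresponds to Assumption 4. In both cases the parameters may be tuned with full knowledge of $f$.

## 3 Method

### 3.1 Motivation

The following heuristic explains the exponent. Take a plateau with $J$ narrow notches of depths $1/J,2/J,\dots,1$, the deepest being the rest. A short window sees one notch at a time. The loop of each notch is then filled by those of the shallower ones, up to scale $1/J$. A long window sees an almost constant signal, with deviation of order $\sqrt{J\gamma}$. The two scales agree when $J=\gamma^{-1/3}$.

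The lower bound shows that every signal faces this tradeoff. To fill the loops at short windows, its envelope must spend enough time at intermediate levels. Those times then create a loop at the window of one period.

### 3.2 Description of the examples

**The hump.** For $\gamma\le1/4$, let $f(t)=A\sin^2(\pi t/(1-\gamma))$ on $[0,1-\gamma]$ and $f=0$ on $[1-\gamma,1]$, where $A^2=8/(3(1-\gamma))$. This signal is in $\mathcal F_\gamma$ and is 8-Lipschitz.

**The notched plateau.** Let $J=\lceil\gamma^{-1/3}\rceil$, with $\gamma$ small enough that $J\le\frac43\gamma^{-1/3}$ and $J\gamma\le1/20$. Let $b:\mathbb R\to[0,1]$ be smooth, supported in $[-\gamma,\gamma]$, and equal to 1 exactly on $[-\gamma/2,\gamma/2]$. Put
$$a(t)=1-\sum_{j=1}^J\frac jJ\sum_{k\in\mathbb Z}b\Big(t-\frac jJ-k\Big).$$
Then $\|a\|_2^2\ge1-2J\gamma\ge0.9$, and $a/\|a\|_2\in\mathcal F_\gamma$.

### 3.3 Certifying short and long bars

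The first lemma is an approximate form of the crushing argument of Hausmann (1995).

**Lemma 1.** *Let $h_0,\dots,h_m:Z\to Z$, with $h_0$ the identity and $h_m$ constant. Suppose that $\operatorname{dist}(h_iz,h_{i'}z')\le\operatorname{dist}(z,z')+2\eta$ for all $z,z'$ and $|i-i'|\le1$. Then $\mathsf{mp}(Z)\le\eta$ over every field. In particular, a bounded star-shaped subset of a normed space has $\mathsf{mp}=0$.*

*Proof.* Consecutive maps are contiguous from $\mathsf{Rips}(Z)_\alpha$ to $\mathsf{Rips}(Z)_{\alpha+\eta}$, so this inclusion is null-homotopic. For a star-shaped set, use the homotheties of ratios $1-i/m$ and let $m\to\infty$. ∎

**Definition 3.** A closed curve $Z$ has a *$(\delta,\nu)$-loop* if some homomorphism
$$\chi:H_1\Big(\bigcup_{\alpha<\delta}\mathsf{Rips}(Z)_\alpha;\mathbb Z\Big)\to\mathbb Z$$
takes the value $\nu\ge1$ on the polygon $\sum_{j=0}^{m-1}[j/m,(j+1)/m]$ for all large $m$.

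**Lemma 2.** *If $Z$ has a $(\delta,\nu)$-loop, then $\mathsf{mp}(Z)\ge\delta$ over $\mathbb Q$, and $\mathsf{mp}(Z)\ge\delta/(1+\log_2\nu)$ over every field.*

*Proof.* Fine polygons appear at arbitrarily small scales, which gives the first claim. For $0<\alpha<\delta$, let $m_\alpha\mathbb Z$ be the range of $\chi$ on the cycles of $\mathsf{Rips}(Z)_\alpha$. Then $m_{\alpha'}\mid m_\alpha\mid\nu$ for $\alpha\le\alpha'$. So $m_\alpha$ is constant on an interval of length at least $\delta/(1+\log_2\nu)$. For $\alpha\le\alpha'$ in this interval, $\chi/m_\alpha$ is integer-valued at scale $\alpha'$ and equals 1 on a cycle present at scale $\alpha$. That cycle is nonzero at scale $\alpha'$ over every field. ∎

**Lemma 3.** *Let $\Phi$ be a 1-Lipschitz map from a closed curve $Z$ to $(\mathbb R^2,\ell^\infty)$. If $\Phi$ stays at distance at least $\delta>0$ from a point and winds $\pm\nu\ne0$ times around it, then $Z$ has a $(\delta,\nu)$-loop.*

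*Proof.* Take the point as origin, and consider the image of a simplex of diameter less than $2\delta$. After changing the signs of the axes if necessary, both coordinates of each vertex exceed $-\delta$. One of them is at least $\delta$, so their sum is positive. Hence the affine extension of $\Phi$ avoids the origin, and the winding number defines $\pm\chi$. ∎

## 4 Theoretical study

### 4.1 Existing results used

Besides the inequalities of Pinsker and Hoeffding, we use the reverse Minkowski theorem. The determinant of a lattice is its covolume in its own span, and $|\cdot|$ is the usual Euclidean norm.

**Proposition 1** (Regev & Stephens-Davidowitz, 2024). *Let $\Lambda\subset\mathbb R^r$ be a lattice all of whose sublattices have determinant at least 1. If $\theta\ge10(\log r+2)$, then $\sum_{x\in\Lambda}e^{-\pi\theta^2|x|^2}\le3/2$.*

### 4.2 Theorem statements

**Theorem 1.** *Let $f:\mathbb T\to\mathbb R$ be continuous and vanish on an interval of length $w=(d-1)\tau<1$. Let $R=\max_t\|X_{d,\tau}f[t]\|$. Then*
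$$\mathsf{mp}(X_{d,\tau}f)\ge\frac{Rw}{11}-\omega_f(\tau/2).\tag{2}$$
*Moreover, $\gamma/11\le\mathsf S(\gamma)\le8\gamma$ for $0<\gamma\le1/4$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all small enough $\gamma$,*
$$\frac{c\,\gamma^{1/3}}{(\log\log(1/\gamma))^{4/3}}\le\mathsf L(\gamma)\le9\gamma^{1/3}.$$
*The lower bound already holds if only the two windows $w=3/\lceil3/\gamma\rceil$ and $w=1$ are allowed.*

**Remark 1.** The upper bounds hold over every field, including the field $\mathbb Z/2\mathbb Z$ used by Bois et al. The loops constructed below have $\nu\le3/w$ in Theorem 1 and $\nu\le\lceil3/\gamma\rceil^6$ in Theorem 2. By Lemma 2, the lower bounds therefore hold over every field after division by $1+\log_2(3/w)$ in (2), and by $O(\log(1/\gamma))$ for $\mathsf S$ and $\mathsf L$.

**Remark 2.** The last term of (2) cannot be dropped. Take the atom $\sin^2(\pi t/\tau)$ on $[0,k\tau]$, for any integer $k\ge1$, isolated as in Assumption 4. Its delay vector is $\sin^2(\pi t/\tau)$ times a binary vector that depends only on $\lfloor t/\tau\rfloor$. The embedding is a union of segments issuing from 0, so $\mathsf{mp}=0$. Thus Assumption 4 alone does not guarantee any homology.

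The proofs have four steps.

- **Example step:** Proposition 2 gives the upper bounds.
- **Short window step:** Lemma 4 finds a loop in the envelope, and gives Theorem 1.
- **Long window step:** Proposition 4 finds a loop among the translates of a function with small support.
- **Dichotomy step:** one of these two loops is always large enough.

### 4.3 Example step

**Proposition 2.** *Over every field, the hump has $\mathsf{mp}(X_{d,\tau}f)\le8w$. The normalized plateau $f=a/\|a\|_2$ has $\mathsf{mp}(X_{d,\tau}f)\le9\gamma^{1/3}$ for all $d\ge2$ and $\tau\le\gamma$.*

*Proof.* Write $\mathbf 1=(1,\dots,1)$. For the hump, $X_{d,\tau}f[t]$ is within $4w$ of $f(t+w/2)\mathbf 1$, which describes a segment. Lemma 1 and stability apply. This is the familiar collapse onto the diagonal, which Bois et al. also mention.

For the plateau, we show that $X_{d,\tau}a$ is within Hausdorff distance $4\gamma^{1/3}$ of a star-shaped set $\mathcal A$ whose elements have entries in $[0,1]$.

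If $w\le1/(2J)$, each window meets at most one notch, and some window meets none. The embedding then consists exactly of the points $\mathbf 1-\lambda X_{d,\tau}b[t]$ with $t\in\mathbb R$ and $\lambda\in\{1/J,\dots,1\}$. Letting $\lambda$ range over $[0,1]$ gives a set $\mathcal A$, star-shaped about $\mathbf 1$, at distance at most $1/J\le\gamma^{1/3}$.

If $w>1/(2J)$, a window meets at most $J(w+2\gamma)+1\le4wJ$ notches. Each contains at most $2\gamma/\tau+1\le3\gamma/\tau$ of the times $t+j\tau$. Hence
$$\|X_{d,\tau}a[t]-\mathbf 1\|^2\le\frac{12wJ\gamma}{d\tau}\le12J\gamma\le16\gamma^{2/3},$$
and we take $\mathcal A=\{\mathbf 1\}$.

So $\mathsf{mp}(X_{d,\tau}a)\le8\gamma^{1/3}$, and we divide by $\|a\|_2$. ∎

The plateau has a large mean. The next result shows that this is inessential when the delay is fine enough. It is not needed for the theorems.

**Proposition 3.** *For small $\gamma$, there are a smooth $f\in\mathcal F_\gamma$ of mean zero and $\tau_0>0$ such that $\mathsf{mp}(X_{d,\tau}f)\le10\gamma^{1/3}$ for all $d\ge2$ and $\tau\le\tau_0$, over every field.*

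*Proof.* Fix $N$ with $5/\sqrt N\le\gamma^{1/3}/2$. Let
$$g(x)=\sqrt{2/N}\sum_{j=0}^{N-1}\cos(2\pi2^jx),\qquad f(t)=a(t)g(Kt+\phi_0),$$
where $K$ is a large integer. The mean of $f$ averages to zero over $\phi_0$, so we can choose $\phi_0$ to make it vanish. As $K\to\infty$, $\|f\|_2\to\|a\|_2$. By (1), it suffices to show that $\mathsf{mp}(W_wf)\le9\gamma^{1/3}$ for all $w$ when $K$ is large.

Moving $t$ by at most $1/K$ produces any phase. So, uniformly in $w$, the curve $W_wf$ is within Hausdorff distance $O(1/K)$ of
$$Z_w=\{s\mapsto a(t+ws)g(\phi+Kws):t,\phi\in\mathbb T\}.$$
Replacing $a(t+ws)$ by $a(t)$ moves this set by at most $w\|a'\|_\infty\|g\|_\infty$ and makes it star-shaped about 0. This settles all $w\le w_0$, for some $w_0>0$ independent of $K$.

For $w\ge w_0$, put $\Gamma(\phi)=N^{-1/2}(e^{2\pi\mathrm i2^j\phi})_{0\le j<N}\in\mathbb R^{2N}$. The mean of $g(\phi+\cdot)g(\phi'+\cdot)$ is $\langle\Gamma(\phi),\Gamma(\phi')\rangle$. Integration by parts shows that inner products in $Z_w$ differ from those of the vectors $W_wa[t]\otimes\Gamma(\phi)$ by at most $8N(1/w_0+\|a'\|_\infty)/K$. As in Proposition 2, $W_wa$ is within $4\gamma^{1/3}$ of a star-shaped set $\mathcal A$ of $[0,1]$-valued functions. It remains to prove that $\{x\otimes\Gamma(\phi):x\in\mathcal A,\phi\in\mathbb T\}$ has $\mathsf{mp}\le5/\sqrt N$.

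Let $\Gamma_i$ be obtained from $\Gamma$ by setting the complex coordinates $j\ge i$ to $N^{-1/2}$. For unit vectors $y,y'$,
$$\|x\otimes y-x'\otimes y'\|^2=\|x-x'\|^2+\langle x,x'\rangle|y-y'|^2.$$
Since $\langle x,x'\rangle\ge0$, replacing $\Gamma$ by $\Gamma_i$ does not increase distances. For $i<N$, let $r_i$ round $\phi$ down to a multiple of $2^{-i}$, and let $r_N$ be the identity. Then
$$|\Gamma(r_i\phi)-\Gamma_i(\phi)|^2\le\frac{4\pi^2}N\sum_{j<i}4^{j-i}\le\frac{16}N,\qquad|\Gamma_i-\Gamma_{i+1}|\le\frac2{\sqrt N}.$$
Apply Lemma 1 on $\mathcal A\times\mathbb T$ with $2\eta=10/\sqrt N$. Use the maps $(x,\phi)\mapsto(x,r_i\phi)$ for $i=N,\dots,0$, followed by homotheties of $\mathcal A\times\{0\}$. ∎

### 4.4 Short window step

Given a continuous $u:\mathbb T\to[0,\infty)$ and $h>0$, define
$$P(t)=\max_{[t-h,t]}u,\qquad Q(t)=\max_{[t,t+h]}u,\qquad v(s)=\max_{|t-s|\le h/2}\min(P(t),Q(t)).\tag{3}$$
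Put $u_-=\min_t\max(P(t),Q(t))$ and $u_+=\max u$. However irregular $u$ is, the planar curve $(P,Q)$ can approach the diagonal only near about $1/h$ points.

**Lemma 4.** *(i) If $|t-s|\le h/2$, then $v(s)$ lies between $P(t)$ and $Q(t)$.*

*(ii) Let every point of $\mathbb T$ be within $h/2$ of a finite set $G$. Suppose that a nonempty interval $(z-\delta,z+\delta)\subset[u_-,u_+]$ contains no point of $v(G)$. Then $(P,Q)$ stays at $\ell^\infty$ distance at least $\delta$ from $(z,z)$, and winds $\pm\nu$ times around it, with $1\le\nu\le1/h$.*

*Proof.* If $|t-t'|\le h$, then $[t-h,t+h]$ contains $[t'-h,t']$ or $[t',t'+h]$. So $\min(P(t'),Q(t'))\le\max(P(t),Q(t))$. This proves (i), which implies the distance bound in (ii).

Since $z<u_+$, the components $(t_1,t_2)$ of $\{u<z\}\subset\mathbb R$ are bounded. The curve is in the half-plane $\{P<z\}$ exactly during the intervals $(t_1+h,t_2)$ with $t_2-t_1>h$. There are at most $1/h$ such visits per period.

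At both ends of a visit $P=z$, hence $Q\ne z$. At its final time $Q(t_2)\ge u(t_2)=z$, so $Q(t_2)>z$. The signed number of crossings of the ray $\{P<z,\ Q=z\}$ during the visit is therefore 1 if $Q(t_1+h)<z$, and 0 otherwise. Since $u_-<z$, some component is longer than $2h$, and it has $Q(t_1+h)<z$. ∎

*Proof of Theorem 1.* We may assume that the right side of (2) is positive. Set
$$r=\lfloor(d+1)/3\rfloor,\qquad k=d+1-2r,\qquad h=r\tau,\qquad\Delta=\omega_f(\tau/2).$$
Then $3k\ge d$ and $w/3\le h\le w$. Apply (3) to
$$u(t)=\Big(\frac1d\sum_{j=0}^{k-1}f(t+j\tau)^2\Big)^{1/2}.$$
Three blocks of $k$ coordinates cover a window, so $u_+\ge R/\sqrt3>\Delta$. Also $\omega_u(\tau/2)\le\Delta$.

For $0\le i<2r$, the number $u(t+i\tau)$ is the norm of a coordinate projection of $X_{d,\tau}f[t]$. Hence
$$\Phi(t)=\Big(\max_{0\le i<r}u(t+i\tau),\ \max_{r\le i<2r}u(t+i\tau)\Big)$$
is 1-Lipschitz on the embedding. With $t^*=t+(r-\frac12)\tau$, both coordinates of $(P,Q)(t^*)-\Phi(t)$ lie in $[0,\Delta]$. Since some delay vector is zero, $u_-\le\Delta$.

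Let $G$ consist of $\lceil1/h\rceil$ equally spaced points. By Lemma 4(i), $v(G)$ contains $u_+$ and a value at most $\Delta$. It therefore cuts $(\Delta,u_+)$ into at most $\lceil1/h\rceil-1\le1/h$ intervals. Lemma 4(ii) applies to the longest, whose half-length is at least $h(u_+-\Delta)/2$.

The curve $\Phi+(\Delta/2,\Delta/2)$ is within $\Delta/2$ of $(P,Q)(t^*)$. Its distance to $(z,z)$ is thus at least
$$\frac{h(u_+-\Delta)}2-\frac\Delta2\ge\frac{Rw}{6\sqrt3}-\Delta>0,$$
and the straight-line homotopy shows that it has the same winding number. Lemmas 2 and 3 give (2).

For $f\in\mathcal F_\gamma$, the mean of $\|X_{d,\tau}f[t]\|^2$ is 1, so $R\ge1$. Taking $w=\gamma$ and $d\to\infty$ gives $\mathsf S(\gamma)\ge\gamma/11$. The hump gives $\mathsf S(\gamma)\le8\gamma$. ∎

### 4.5 Long window step

**Proposition 4.** *There are absolute constants $c_0,B_0>0$ with the following property. Let $B\ge B_0$ and $0<\beta\le1/2$. Let $F:\mathbb T\to\mathbb R$ be continuous and nonzero, vanish outside a set of measure at most $\beta$, and satisfy $\sum_{|k|\le B}|\hat F(k)|^2\ge0.9\|F\|_2^2$. Then $W_1F$ has a $(\delta,\nu)$-loop with*
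$$\delta=\frac{c_0\|F\|_2}{(\log\log B)^2}\sqrt{\frac{\log(1/\beta)}{\log B}},\qquad\nu\le B^2.$$

The proof lifts the almost periods of $F$ additively to a real vector space, in the spirit of the rectification principles of Bilu et al. (1998). It uses a greedy entropy argument of a kind common in additive combinatorics (see Tao, 2010), and the first term of the canonical filtration of a lattice (see Grayson, 1984).

*Proof.* Assume $\|F\|_2=1$, and let $S=\{s\in\mathbb T:\|F(\cdot+s)-F\|_2<2\delta\}$. Let $(q_k)_{|k|\le B}$ be the probability vector proportional to $|\hat F(k)|^2$. By Cauchy–Schwarz, $q_k\le\beta/0.9$. Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. Parseval's identity and $|e^{2\pi\mathrm ix}-1|\ge4\|x\|_{\mathbb T}$ give
$$\sum_kq_k\|ks\|_{\mathbb T}^2\le\delta^2\qquad(s\in S).\tag{4}$$

*An almost invariant random point.* Let $s_0=B^{-2}$. Let $\xi_0$ be uniform on $[0,1]$ and $\xi_1,\xi_2,\dots$ uniform on $\{0,1\}$, all independent. Given $s_1,\dots,s_i\in S$, let $p$ be the density of $\sum_{j=0}^i\xi_js_j$ on $\mathbb T$, and $p_s$ its translate by $s$. If some $s\in S$ has $\|p-p_s\|_1>1$, put $s_{i+1}=s$. The new density is $p'=(p+p_s)/2$, and Pinsker's inequality gives
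$$\int p\log p-\int p'\log p'=\frac{\mathrm{KL}(p\,\|\,p')+\mathrm{KL}(p_s\,\|\,p')}2\ge\frac{\|p-p_s\|_1^2}8>\frac18.$$
The quantity $\int p\log p$ starts at $2\log B$ and is nonnegative. So the process stops after $N\le16\log B$ steps. The variable $Y=\sum_{j=0}^N\xi_js_j$ then satisfies
$$|\mathbb P(Y\in E)-\mathbb P(Y+s\in E)|\le\tfrac12\tag{5}$$
for all $s\in S$ and all measurable $E\subset\mathbb T$.

*A dense sublattice.* Choose real representatives of the $s_j$ and define
$$\Lambda=\{(ks_0,ks_1-z_1,\dots,ks_N-z_N):k,z_1,\dots,z_N\in\mathbb Z\}\subset\mathbb R^{N+1}.$$
Put $\theta=10(\log(16\log B+1)+2)$ and $T=20\theta^2=O((\log\log B)^2)$. For each $|k|\le B$, keep one vector in which each $z_j$ is an integer nearest to $ks_j$. By (4) and Jensen's inequality,
$$\sum_{x\in\Lambda}e^{-\pi T^2|x|^2}\ge\frac{0.9}\beta\exp\big(-\pi T^2(B^{-2}+N\delta^2)\big)\ge0.9\,\beta^{-3/4}>\frac32.$$
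The second inequality holds when $B_0$ is large and $c_0$ is small.

By Proposition 1 applied to $(T/\theta)\Lambda$, some nonzero sublattice $M\subset\Lambda$, of rank $r$, has
$$\sigma:=(\det M)^{1/r}<\theta/T=1/(20\theta).$$
Choose $M$ minimizing $\sigma$. This is possible because only finitely many sublattices have determinant below a given bound. Let $V$ be its span and $M^*\subset V$ its dual.

If $M'\subset M^*$ is a primitive sublattice of rank $j$, then $M\cap(M')^\perp$ has rank $r-j$ and determinant $\det M\det M'$. Minimality gives $\det M'\ge\sigma^{-j}$. So all sublattices of $\sigma M^*$ have determinant at least 1. In particular, nonzero vectors of $M^*$ have length greater than 1. A second use of Proposition 1 gives $\sum_{y\in M^*\setminus\{0\}}e^{-\pi|y|^2/400}\le1/2$. Cubing, and using $3\pi/400<1/32$, we get
$$\sum_{y\in M^*\setminus\{0\}}e^{-|y|^2/32}\le\tfrac18.\tag{6}$$

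*The lift.* Let
$$\Omega=\{x\in V:\langle x,y\rangle\le|y|^2/8\text{ for all }y\in M^*\}.$$
This is a symmetric convex neighborhood of 0 in $V$, and $6\Omega\cap M^*=\{0\}$. Let $\Pi$ be the orthogonal projection on $V$, and $\xi=(\xi_0,\dots,\xi_N)$. Hoeffding's inequality and (6) show that $\Pi(\xi-\mathbb E\xi)\in\Omega$ with probability at least $7/8$.

Put $y_0=\Pi(B^2,0,\dots,0)$. Its inner product with a vector $(ks_0,ks_1-z_1,\dots)$ of $M$ is $k$. It follows that $y_0\in M^*$ and that $Yy_0\equiv\Pi\xi\pmod{M^*}$. Moreover $y_0\ne0$, since otherwise $M\subset\mathbb Z^{N+1}$ and $\sigma\ge1$.

The set $E=\{t\in\mathbb T:ty_0\in\Pi\mathbb E\xi+\Omega+M^*\}$ thus contains $Y$ with probability at least $7/8$. By (5), for each $s\in S$ it contains both $Y$ and $Y+s$ with positive probability. Subtracting, $sy_0$ is congruent modulo $M^*$ to a point $\varphi(s)\in2\Omega$.

Since $6\Omega\cap M^*=\{0\}$, this point is unique and $\varphi$ is odd. For the same reason, $\varphi(s)+\varphi(s')+\varphi(s'')=0$ whenever $s,s',s''\in S$ sum to zero. So $[t,t']\mapsto\varphi(t'-t)$ is a cocycle on $\bigcup_{\alpha<\delta}\mathsf{Rips}(W_1F)_\alpha$, and its values on integer cycles lie in $M^*$. For large $m$ we have $\varphi(1/m)=y_0/m$, so its value on fine polygons is $y_0$.

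Write $y_0=\nu y_1$ with $y_1$ primitive in $M^*$ and $\nu\ge1$. Then $\nu\le|y_0|\le B^2$. Pairing the cocycle with a vector $x\in M$ such that $\langle x,y_1\rangle=1$ gives $\chi$. ∎

### 4.6 Dichotomy step

*Proof of Theorem 2.* The upper bound is Proposition 2. For the lower bound, let $f\in\mathcal F_\gamma$ and put
$$n=\lceil3/\gamma\rceil,\qquad h=1/n,\qquad\ell=\log\log n,\qquad\epsilon=n^{-1/3}\ell^{-4/3}.$$
We show that $W_{3h}f$ or $W_1f$ has a $(c'\epsilon,\nu)$-loop, with $c'>0$ absolute and $\nu\le n^6$. Lemma 2 and (1), with $d\to\infty$, then finish the proof.

Apply (3) to
$$u(t)=\Big(\frac1{3h}\int_{t-h/2}^{t+h/2}f^2\Big)^{1/2}.$$
We have $u_-=0$ because $3h\le\gamma$, and $u_+>1/2$ because $\int u^2=1/3$.

*Case 1: for some open interval $I\subset[0,1/2]$ of length $2\epsilon$, the set $v^{-1}(I)$ has measure less than $1/n$.* Then some translate $G$ of $\frac1n\mathbb Z/\mathbb Z$ avoids this set. The map $t\mapsto(P,Q)(t+3h/2)$ is 1-Lipschitz on $W_{3h}f$, since its coordinates are maxima of norms of restrictions of the window. Lemmas 3 and 4 give an $(\epsilon,\nu)$-loop with $\nu\le n$.

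*Case 2: there is no such interval.* Choose $I_0$ among $(0,1/4)$ and $(1/4,1/2)$ so that $v^{-1}(I_0)$ has measure at most $1/2$. Let $I_0\supset I_1\supset I_2$ be concentric open intervals of lengths $1/4$, $1/6$ and $1/12$. Let $\beta_j$ be the measure of $v^{-1}(I_j)$. Packing intervals of length $2\epsilon$ in $I_2$ gives, for large $n$,
$$\tfrac12\ge\beta_0\ge\beta_1\ge\beta_2\ge\frac1{48n\epsilon}\ge\frac{n^{-2/3}}{48}.$$
For $j=0,1$, let $\psi_j$ be the 24-Lipschitz trapezoid equal to 1 on $I_{j+1}$ and to 0 outside $I_j$. The function $F_j=\psi_j\circ v$ vanishes outside a set of measure $\beta_j$, and $\|F_j\|_2^2\ge\beta_{j+1}$. We need two further properties.

First, $F_j$ has most of its energy at low frequencies. For $|s-s'|\le h/2$, split at $s'$ the interval over which the maximum defining $v(s)$ is taken. This writes $v$, on $[s'-h/2,s'+h/2]$, as the maximum of a nonincreasing and a nondecreasing function. So $v$ has at most $2n$ monotone pieces, and $F_j$ has total variation at most $4n$. Therefore $|\hat F_j(k)|\le n/|k|$. With $B=n^3$ and $n$ large,
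$$\sum_{|k|>B}|\hat F_j(k)|^2\le2/n\le0.1\|F_j\|_2^2.$$

Second, loops of $W_1F_j$ give loops of $W_1f$. If $\tilde v$ is built in the same way from another signal $\tilde f$, then
$$|v(s)-\tilde v(s)|^2\le\frac1{3h}\int_{s-2h}^{s+2h}|f-\tilde f|^2.$$
Integrating this for two translates of $f$, and using $24\sqrt{4/3}<28$, gives
$$\|W_1F_j[t]-W_1F_j[t']\|\le28\,\|W_1f[t]-W_1f[t']\|.$$
So a $(\delta,\nu)$-loop of $W_1F_j$ gives a $(\delta/28,\nu)$-loop of $W_1f$.

If $\beta_1\le n^{-1/2}$, apply Proposition 4 to $F_1$ with $\beta=n^{-1/2}$. Then $\log(1/\beta)/\log B=1/6$, and $\delta$ is at least a constant times $(n\epsilon)^{-1/2}\ell^{-2}=\epsilon$.

If $\beta_1>n^{-1/2}$, apply it to $F_0$ with $\beta=1/2$. Then $\delta$ is at least a constant times $n^{-1/4}(\log n)^{-1/2}\ell^{-2}$, which exceeds $\epsilon$ for large $n$. In both cases $\nu\le B^2=n^6$. ∎

## 5 Consequences for the algorithm

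**Several atoms and irregular repetitions.** Take any signal in the model of Bois et al. that satisfies Assumption 4, with normal atoms of lengths $l_1,\dots,l_M$. Each window sees at most one occurrence. The normal set $X_{\mathbf n}$ is therefore the embedding of the periodic signal that plays each normal atom once, each followed by a rest of length $w$. After rescaling time, (2) gives
$$\mathsf{mp}(X_{\mathbf n})\ge\frac{w\,\max_{x\in X_{\mathbf n}}\|x\|}{11\sum_i(l_i+w)}-\omega(\tau/2),$$
where $\omega$ is the largest modulus of continuity of these atoms. This is a lower bound against which their error bound can be compared.

**DTM filtrations.** Let $\mathcal V$ be the DTM Rips filtration of $X_{\mathbf n}$ with $p=1$, and let $\kappa$ be the maximum of the DTM on $X_{\mathbf n}$. An edge enters at half its length plus the mean of the DTM at its ends. Hence
$$\mathcal V_\alpha\subset\mathsf{Rips}(X_{\mathbf n})_\alpha\subset\mathcal V_{\alpha+\kappa},$$
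and the maximal persistence of $\mathcal V$ is within $\kappa$ of $\mathsf{mp}(X_{\mathbf n})$.

Let $\mathcal E\ge\kappa$ be a bound on the interleaving distance between $\mathcal V$ and the observed filtration. Theorem 1 of Bois et al. is of this form, since its last term is their estimate of $\kappa$. Such a bound forces an observed bar when $\mathcal V$ has a bar longer than $2\mathcal E$. This holds if $\mathcal E<\mathsf{mp}(X_{\mathbf n})/3$, and fails if $\mathcal E\ge\mathsf{mp}(X_{\mathbf n})$. So, within a factor 3, $\mathsf S(\gamma)$ and $\mathsf L(\gamma)$ are the largest errors that a guarantee of this form can tolerate on all of $\mathcal F_\gamma$, in their respective parameter ranges.

**Comparison with noise.** For $d\ge3$, the perturbation $\eta\cos(2\pi t/(d\tau))$ embeds as a round circle of radius $\eta/\sqrt2$. Its maximal persistence is $\sqrt{3/8}\,\eta$ (Adamaszek & Adams, 2017). So for every $d\ge3$ and $\tau\le\gamma$, some pure noise of amplitude $15\gamma^{1/3}$ has a longer Rips bar than the normalized plateau, whose amplitude is about 1.

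## 6 Conclusion

For periodic signals with rest fraction $\gamma$, windows that fit in the rest guarantee a bar of relative length of order $\gamma$, and no more. Longer windows with delay at most $\gamma$ improve this to $\gamma^{1/3+o(1)}$, and no more. The lower bounds give a long bar in the ideal diagram. They do not show that the thresholds of the algorithm select it.

Three questions remain open: whether the $\log\log$ factor in Theorem 2 is necessary, whether the logarithmic loss over finite fields is necessary, and what the worst case becomes when delays longer than the rest are allowed.
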